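# A Note on Gaussian Rounding For Quartic-Quadratic Minimization Over a Single Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Jiang, Liu and Wen studied a semidefinite relaxation for minimizing $\frac12x^\top Ax+\frac\beta2\sum_i x_i^4$ over the unit sphere, where $\beta>0$. Their rounding theorem states that, for positive definite $A$, a normalized Gaussian sample has approximation ratio $3\sqrt{1920}\approx131.5$ with probability at least $1/1920$. We give a short proof that uses only the fourth moment of a scalar Gaussian variable and the Cauchy–Schwarz inequality. It applies to every positive semidefinite $A$ and yields any ratio $t>3$ with probability at least $1/3-1/t$. The threshold $3$ is best possible for this procedure when it starts from an arbitrary optimal solution of the relaxation.

**Keywords** Spherical Constraint, Semidefinite Programming, Randomized Rounding, Bose–Einstein Condensates

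**MSC(2010)** 90C22, 90C26, 68W25

## 1 Introduction

This note concerns the problem

$$
f_{\min}:=\min_{x\in\mathbb R^n}\ f(x):=\frac12x^\top Ax+\frac\beta2\sum_{i=1}^n x_i^4\quad\text{s. t.}\quad\|x\|=1, \tag{1.1}
$$

where $A$ is real symmetric and $\beta>0$. This problem and its complex version arise from discretizing the energy of a Bose–Einstein condensate (BEC).

Hu, Jiang, Liu and Wen [1] showed that (1.1) is NP-hard and relaxed it to a convex quadratic semidefinite program (SDP). Their randomized algorithm takes an optimal solution $X^*$ of the SDP, draws $\xi\sim\mathcal N(0,X^*)$ and returns $\hat x=\xi/\|\xi\|$. For positive definite $A$, their main approximation theorem [1, Theorem 3.6] asserts that

$$
\mathsf{Prob}\Big(f(\hat x)\leqslant3\sqrt{2/\theta}\,f_{\min}\Big)\geqslant\theta/2,\qquad\theta=1/960. \tag{1.2}
$$

Most of their proof is spent on a lower bound for $\mathsf{Prob}(\|\xi\|\geqslant1)$. That bound uses Gaussian moments up to order eight and an inequality of He, Luo, Nie and Zhang [2].

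Later work on (1.1) includes the landscape analysis in [3] and the global convergence results for irreducible M-matrices in [4]. The relaxation is exact when the off-diagonal entries of $A$ are nonpositive; see [4, Lemma 3.10] and the references there. We are not aware of a later proof of (1.2).

Gaussian rounding has also been analyzed for related maximization problems. Barvinok [5] and Yuan and Parrilo [6] treat products of positive semidefinite forms on the sphere through expected logarithms. Cory-Wright and Pauphilet [7] combine fourth moments with the Cauchy–Schwarz inequality for quadratic objectives under orthogonality constraints.

We prove (1.2) without any tail estimate for $\|\xi\|$. The idea is to average the reciprocal of $f(\hat x)$. The product $\|\xi\|^4f(\hat x)$ is a polynomial in $\xi$ whose mean is at most $3f_{\min}$ when $A\succeq0$. Since $\mathsf E\|\xi\|^2=1$, the Cauchy–Schwarz inequality gives $\mathsf E[f_{\min}/f(\hat x)]\geqslant1/3$, which is stronger than (1.2).

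The ingredients are known. The polynomial already appears in [1, (3.6)], where it serves to rewrite (1.1) as a tensor problem. Our use of Cauchy–Schwarz is in the spirit of the Paley–Zygmund inequality. The contribution is to combine the two so that the probability lemmas and the union bound of [1] are no longer needed.

**Notations.** The norm is Euclidean, $\langle A,X\rangle=\mathrm{tr}(AX)$, and $X\succeq0$ means that $X$ is symmetric positive semidefinite. We write $\mathbb N^n_d$ for the set of nonnegative integer vectors of length $n$ with sum $d$. Gaussian distributions may be degenerate. Statement numbers and comments on [1] refer to its manuscript version, which we have not compared with the journal text.

Section 2 proves (1.2), shows that the constant $3$ is sharp and compares the argument with earlier ones. Section 3, which is independent of that proof, records condensed arguments for the other three theorems of [1].

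## 2 Randomized Rounding For the BEC Problem

Throughout this section, $A\succeq0$ and $\beta>0$. Then $f$ is positive on the unit sphere, so $f_{\min}>0$.

### 2.1 The Quadratic SDP Relaxation

The relaxation proposed in [1] is

$$
\min_X\ \varphi(X):=\frac12\langle A,X\rangle+\frac\beta2\sum_{i=1}^nX_{ii}^2\quad\text{s. t.}\quad\mathrm{tr}(X)=1,\quad X\succeq0. \tag{2.1}
$$

Let $X^*$ be any optimal solution. For a unit vector $x$, the matrix $xx^\top$ is feasible and $\varphi(xx^\top)=f(x)$. Hence $\varphi(X^*)\leqslant f_{\min}$.

Draw $\xi\sim\mathcal N(0,X^*)$, so that $\mathsf E\|\xi\|^2=\mathrm{tr}(X^*)=1$. Some coordinate of $\xi$ has positive variance, and therefore $\hat x=\xi/\|\xi\|$ is defined almost surely.

### 2.2 The Approximation Ratio

We need one moment estimate.

**Lemma 2.1.** *In the above setting, $\mathsf E\big[\|\xi\|^4f(\hat x)\big]\leqslant3f_{\min}$.*

*Proof.* Any two centered Gaussian variables $u,w$, independent or not, satisfy

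$$
\mathsf E[u^2w^2]\leqslant\sqrt{\mathsf E[u^4]\,\mathsf E[w^4]}=3\,\mathsf E[u^2]\,\mathsf E[w^2]. \tag{2.2}
$$

Put $\zeta=A^{1/2}\xi$. This is a centered Gaussian vector with $\mathsf E\|\zeta\|^2=\langle A,X^*\rangle$, and

$$
\|\xi\|^4f(\hat x)=\frac12\sum_{i,j=1}^n\zeta_i^2\xi_j^2+\frac\beta2\sum_{i=1}^n\xi_i^4 .
$$

Applying (2.2) to each term gives

$$
\mathsf E\big[\|\xi\|^4f(\hat x)\big]\leqslant\frac32\langle A,X^*\rangle\,\mathrm{tr}(X^*)+\frac{3\beta}2\sum_{i=1}^n(X^*_{ii})^2=3\varphi(X^*)\leqslant3f_{\min}.\qquad\square
$$

**Theorem 2.2.** *Let $A\succeq0$ and $\beta>0$, let $X^*$ be an optimal solution of (2.1), and let $\hat x=\xi/\|\xi\|$ with $\xi\sim\mathcal N(0,X^*)$. Then*

$$
\mathsf E\left[\frac{f_{\min}}{f(\hat x)}\right]\geqslant\frac13,\qquad\text{and}\qquad\mathsf{Prob}\big(f(\hat x)\leqslant t\,f_{\min}\big)\geqslant\frac13-\frac1t\quad\text{for all }t>3. \tag{2.3}
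$$

*In particular, (1.2) holds.*

*Proof.* Let $Z=f_{\min}/f(\hat x)$. Since $\hat x$ is a unit vector, $0<Z\leqslant1$. The Cauchy–Schwarz inequality and Lemma 2.1 give

$$
1=\big(\mathsf E\|\xi\|^2\big)^2\leqslant\mathsf E\big[\|\xi\|^4/Z\big]\;\mathsf E[Z]\leqslant3\,\mathsf E[Z].
$$

As $Z\leqslant1$, we also have $\mathsf E[Z]\leqslant\mathsf{Prob}(Z\geqslant1/t)+1/t$. This proves (2.3). Taking $t=6$ gives ratio $6<3\sqrt{1920}$ with probability at least $1/6>1/1920$, which implies (1.2). $\square$

At the ratio $3\sqrt{1920}$ used in (1.2), the bound (2.3) gives a success probability greater than $0.32$.

**Remark 2.3.** In the complex version, $A$ is Hermitian positive semidefinite, $f(x)=\frac12x^{\mathsf H}Ax+\frac\beta2\sum_i|x_i|^4$, and (2.1) is taken over Hermitian matrices. Let $\xi$ be a circularly symmetric complex Gaussian vector with covariance $X^*$. Every complex linear form $u$ in $\xi$ satisfies $\mathsf E|u|^4=2(\mathsf E|u|^2)^2$. The same proof, with squares replaced by squared moduli, gives (2.3) with $1/2$ in place of $1/3$, for all $t>2$.

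### 2.3 Sharpness

In the real case, no ratio below $3$ is attained with a probability that stays bounded away from zero over all instances and all optimal solutions.

**Proposition 2.4.** *Let $A=I_n$ and $\beta=n^2$. Then $X^*=I_n/n$ is optimal for (2.1). For this solution, as $n\to\infty$,*

$$
\mathsf E\big[f_{\min}/f(\hat x)\big]\to1/3,\qquad\text{and}\qquad\mathsf{Prob}\big(f(\hat x)\leqslant t\,f_{\min}\big)\to0\quad\text{for each }t<3.
$$

*Proof.* Every feasible $X$ has $\sum_iX_{ii}^2\geqslant1/n$, so $\varphi(X)\geqslant(1+n)/2$. Equality holds at $I_n/n$ and at $xx^\top$ with $x=(1,\dots,1)^\top/\sqrt n$. Thus $I_n/n$ is optimal and $f_{\min}=(1+n)/2$. Writing $\xi=\eta/\sqrt n$ with $\eta\sim\mathcal N(0,I_n)$, we obtain

$$
\frac{f(\hat x)}{f_{\min}}=\frac{1+nR_n}{1+n},\qquad R_n=\frac{n^{-1}\sum_i\eta_i^4}{\big(n^{-1}\sum_i\eta_i^2\big)^2}.
$$

By the law of large numbers, this ratio tends to $3$ in probability. Its reciprocal is bounded by $1$, so both claims follow. $\square$

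The relaxation is exact in this example. The proposition is therefore a statement about the rounding procedure, and gives no lower bound on the gap between (1.1) and (2.1).

### 2.4 Comparison With Earlier Arguments

The proof in [1] asks for two events to hold together: that $\|\xi\|\geqslant1$, which ensures $f(\hat x)\leqslant f(\xi)$, and that $f(\xi)$ is small. Since $\mathsf E[f(\xi)]\leqslant3f_{\min}$, Markov's inequality and a union bound give

$$
\mathsf{Prob}\big(f(\hat x)\leqslant t\,f_{\min}\big)\geqslant\mathsf{Prob}(\|\xi\|\geqslant1)-3/t. \tag{2.4}
$$

The first term on the right is then bounded below by $1/960$, using the variance and the fourth central moment of a Gaussian quadratic form together with a lemma quoted from [2].

The manuscript of [1] uses Markov's inequality in the form $\mathsf{Prob}(f(\xi)\geqslant\rho\,\mathsf E[f(\xi)])\leqslant1/\rho^2$, whereas that inequality only provides $1/\rho$. After this correction, its argument gives ratio $5760$ at probability $1/1920$. The stated constants can be recovered from [2, Lemma 3.1], which says that

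$$
\mathsf{Prob}\Big(\sum_i\tau_i(\eta_i^2-1)\geqslant0\Big)>3/100
$$

for real $\tau_i$ and independent standard Gaussians $\eta_i$. Then (2.4) gives the lower bound $3/100-3/t$, which suffices for (1.2). This is the shortest route we know from earlier results. It leaves the main estimate to the cited lemma and is informative only for $t>100$.

Section 2.2 needs no estimate of this kind. The only expectations it evaluates are those of polynomials of degree at most four in $\xi$.

One can also avoid normalization by changing the algorithm, using random signs in a diagonalizing basis as Nemirovski, Roos and Terlaky do [8]. Let $X^*=\sum_k\lambda_kv_kv_k^\top$ be a spectral decomposition and let $\varepsilon_k$ be independent uniform signs. Then $x=\sum_k\varepsilon_k\sqrt{\lambda_k}\,v_k$ is a unit vector with $\mathsf E[xx^\top]=X^*$ and $\mathsf E[x_i^4]\leqslant3(X^*_{ii})^2$, so $\mathsf E[f(x)]\leqslant3f_{\min}$. This does not prove (1.2), which concerns the Gaussian procedure.

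## 3 The Other Theorems of Hu, Jiang, Liu and Wen

The remaining theorems of [1] already have short proofs. For completeness we give condensed versions. The ideas in this section are those of [1], and we claim no novelty for them.

### 3.1 Equivalence of Two Tensor Relaxations

Let $\mathcal F$ be a real symmetric tensor of order $2d$ on $\mathbb R^n$, with entries $\mathcal F_{IJ}$ indexed by $I,J\in\{1,\dots,n\}^d$. Let $c$ and $g$ be the coefficient vectors of the forms $\langle\mathcal F,x^{\otimes2d}\rangle$ and $(x^\top x)^d$. For a real vector $y$ indexed by $\mathbb N^n_{2d}$, put $M(y)=(y_{\alpha+\alpha'})_{\alpha,\alpha'\in\mathbb N^n_d}$. The relaxation of Nie and Wang [9] for the best rank-1 approximation is

$$
\max_y\ c^\top y\quad\text{s. t.}\quad g^\top y=1,\quad M(y)\succeq0. \tag{3.1}
$$

Let $\mathcal S$ be the space of matrices $(X_{IJ})$ that are invariant under all permutations of the $2d$ indices. The relaxation of Jiang, Ma and Zhang [10] is

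$$
\max_{X\in\mathcal S}\ \sum_{I,J}\mathcal F_{IJ}X_{IJ}\quad\text{s. t.}\quad\mathrm{tr}(X)=1,\quad X\succeq0. \tag{3.2}
$$

Let $\alpha(I)\in\mathbb N^n_d$ count the occurrences of each index in $I$. Define $P_{I\alpha}=1$ if $\alpha(I)=\alpha$, and $P_{I\alpha}=0$ otherwise.

**Theorem 3.1** ([1, Theorem 2.2])**.** *The map $y\mapsto X=PM(y)P^\top$ is a bijection between the feasible sets of (3.1) and (3.2) that preserves the objective value. It therefore matches their optimal solutions.*

*Proof.* We have $X_{IJ}=y_{\alpha(I)+\alpha(J)}$. Permutation classes of $2d$-tuples correspond to elements of $\mathbb N^n_{2d}$, so the map is a linear bijection onto $\mathcal S$. The columns of $P$ are nonzero and have disjoint supports. Hence $P^\top$ is surjective, and $X\succeq0$ if and only if $M(y)\succeq0$. Finally, replace each monomial $x^\gamma$ by $y_\gamma$ in the identities

$$
(x^\top x)^d=\sum_Ix^{2\alpha(I)},\qquad\langle\mathcal F,x^{\otimes2d}\rangle=\sum_{I,J}\mathcal F_{IJ}\,x^{\alpha(I)+\alpha(J)}.
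$$

This gives $g^\top y=\mathrm{tr}(X)$ and $c^\top y=\sum_{I,J}\mathcal F_{IJ}X_{IJ}$. $\square$

### 3.2 NP-hardness

The partition problem asks whether given positive integers $a_1,\dots,a_n$ satisfy $\sum_i\pm a_i=0$ for some choice of signs. It is NP-complete [11].

**Theorem 3.2** ([1, Theorem 3.2])**.** *The partition problem reduces in polynomial time to (1.1) with $\beta=1$ and rational $A\succeq0$.*

*Proof.* Put $w_i=a_i^2/\sum_ka_k^2$, and define $A$ by $x^\top Ax=(\sum_ix_i)^2+2\sum_i(1-w_i)x_i^2$. On the unit sphere,

$$
2f(x)=2-\|w\|^2+\Big(\sum_ix_i\Big)^2+\sum_i(x_i^2-w_i)^2.
$$

Thus $2f_{\min}\leqslant2-\|w\|^2$ if and only if one of the unit vectors with entries $\pm a_i/\|a\|$ has coordinate sum zero. $\square$

### 3.3 The Deterministic Algorithm

A feasible matrix of (2.1) of rank $r$ can be written as $\sum_{l=1}^rx^l(x^l)^\top$ with $\|x^l\|^2=1/r$ for all $l$ [12].

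**Theorem 3.3** ([1, Theorem 3.3])**.** *Let $A\succeq0$ and $\beta>0$. Take such a decomposition of an optimal solution $X^*$ of (2.1), and let $k$ minimize $f(x^k)$. Then the unit vector $\sqrt r\,x^k$ satisfies $f(\sqrt r\,x^k)\leqslant rf_{\min}$.*

*Proof.* Since $A\succeq0$ and $\sum_l(x_i^l)^4\leqslant\big(\sum_l(x^l_i)^2\big)^2=(X^*_{ii})^2$, we have

$$
f(\sqrt r\,x^k)\leqslant r^2f(x^k)\leqslant r\sum_{l=1}^rf(x^l)\leqslant r\varphi(X^*)\leqslant rf_{\min}.\qquad\square
$$

## Conclusions

For positive semidefinite $A$ and $\beta>0$, the constant approximation ratio of Gaussian rounding for (1.1) follows from one fourth moment bound and the Cauchy–Schwarz inequality. Averaging the reciprocal of the objective removes the need to control the length of the sample. It also gives the sharp threshold $3$ for this procedure in the real case.
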